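\documentclass{article}

\usepackage{mathtools, amssymb, amsthm, bm, enumitem}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}
\setenumerate{label = (\alph*)}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\bbP}{\mathbb{P}}
\newcommand*{\bbX}{\mathbb{X}}
\newcommand*{\whbbX}{\widehat{\bbX}}
\newcommand*{\bfX}{\mathbf{X}}
\newcommand*{\bfY}{\mathbf{Y}}
\newcommand*{\bfe}{\mathbf{e}}
\newcommand*{\bfn}{\mathbf{n}}
\newcommand*{\bfu}{\mathbf{u}}
\newcommand*{\bfw}{\mathbf{w}}
\newcommand*{\bfy}{\mathbf{y}}
\newcommand*{\bfz}{\mathbf{z}}
\newcommand*{\bfxi}{\bm{\xi}}
\newcommand*{\bfdelta}{\bm{\delta}}
\newcommand*{\bfeta}{\bm{\eta}}
\newcommand*{\bfzero}{\mathbf{0}}
\newcommand*{\wh}{\widehat{\bfw}}
\newcommand*{\calF}{\mathcal{F}}
\newcommand*{\calK}{\mathcal{K}}
\newcommand*{\tran}{^{\mathsf{t}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\rmd}{\mathrm{d}}
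\newcommand*{\sigminp}{\sigma_{\mathrm{min}}^+}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{The Worst Random Weighting: Sharp Tails for the Stationary Distribution
of Gradient Descent with Random Data Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We ask which distribution of random data weights gives gradient descent in
  linear regression the heaviest-tailed stationary distribution. In units of
  the largest weighted residual, every one-dimensional projection of the
  stationary error is dominated, for a class of convex test functions, by
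  $\theta \sum_{j \geq 0} \abs{1 - \theta}^j (E_j - 1)$. Here $\theta < 2$ is the
  normalized step-size and the $E_j$ are independent exponential variables.
  Neither the dimension nor the conditioning of the problem enters. For $\theta
  \leq 1$, this is the centered equilibrium law of a classical model of TCP
  congestion control, and we show that it is the exact worst case on every data
  set that cannot be interpolated. This determines the largest possible tail
  probability, at every level, up to the factor $e^2 / 2$. We also prove a
  Bernstein inequality for the norm of the error, and show that the stationary
  distributions of all weightings are uniformly sub-Gaussian at a scale set by
  the spread of the weighted least squares estimators.
\end{abstract}

\section{Introduction}

Many training algorithms multiply the data points by fresh random weights before
each gradient step. Binary weights give stochastic gradient descent (SGD),
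mini-batching, and importance sampling, while weights that normalize the rows
give the randomized Kaczmarz method. Clara and Mash'al \cite{CM25} treat all of
these at once in the linear model, by allowing a generic weighting distribution.
They show that the constant step-size iterates converge to a stationary
distribution centered at a weighted least squares estimator. This center depends
on the weights only through their second moments, and the rest of the weighting
distribution governs the fluctuations around it.

Once the weighting distribution is a free parameter, it is natural to ask which
one is the worst. How heavy can the tails of the stationary distribution become
on a given data set, and which weights are responsible? The question matters
because a single run of the algorithm returns one draw from this distribution.
Contraction arguments cannot answer it. Their bounds grow with the inverse of
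the smallest non-zero eigenvalue of the expected Hessian, which a change of
weights can make arbitrarily small.

As an example, consider the Kaczmarz method, which projects onto a randomly
chosen hyperplane $\{\bfw : \bfX_i\tran \bfw = Y_i\}$ in each step. Suppose all
hyperplanes pass within distance $r$ of the center of the stationary
distribution. Two nearly parallel hyperplanes may still meet very far away, and
alternating between them carries the iterates slowly towards their intersection.
A third hyperplane, sampled rarely, brings them back. Since the time between
returns is nearly exponential, so is the stationary error. We will see that
nothing worse can happen. In every dimension and for all sampling probabilities,
the error in a fixed direction exceeds $t r$ with probability at most $e^{1 - t}
/ 2$.

In this article, we show that steady drift interrupted by rare corrections is
the extremal behavior for generic weightings. The resulting law is
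\begin{align}
  \label{eq::Z}
  Z_\theta = \theta \cdot \sum_{j = 0}^\infty q^j \big(E_j - 1\big), \qquad q =
  \abs{1 - \theta},
\end{align}
where the $E_j$ are independent standard exponential variables and $\theta \in
(0, 2)$ is the step-size multiplied by the largest curvature of a weighted loss.
It dominates every projection of every stationary distribution (Theorem
\ref{thm::main}). For $\theta \leq 1$, suitable weightings approach it on
\emph{every} data set that cannot be interpolated (Theorem \ref{thm::sharp}).
The worst-case shape of the stationary distribution is therefore the same for
all such data. The data do limit how far the exponential tail can extend, through
the distance by which re-weighting can move the least squares estimator (Theorem
\ref{thm::gauss}).

Section \ref{sec::setup} introduces the algorithm and represents its stationary
distribution through a martingale. Section \ref{sec::generic} contains the upper
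bounds for generic weightings, and Section \ref{sec::specific} constructs the
weightings that attain them. Section \ref{sec::disc} describes what remains
open. All proofs are given in the appendices.

\subsection{Related Work}

Mean-square bounds for SGD and the Kaczmarz method on inconsistent systems
usually contain a condition number \cite{Nee10, NSW16}, as does the estimate
behind Theorem 3.7 of \cite{CM25}. The closest predecessor of our results is a
lemma of Jain et al.\ \cite{JKK17}, which bounds the stationary covariance of
single-sample SGD by a multiple of the identity that is free of the smallest
eigenvalue. Theorem \ref{thm::main} passes from the covariance to the whole
tail. For averaged iterates, \cite{BM13} bound higher moments of the excess risk
without strong convexity, using a step-size that shrinks with the order of the
moment.

Known tail bounds for the stationary distribution depend on the conditioning.
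For $\mu$-strongly convex losses and step-size $\alpha$, \cite{MG23} obtain
sub-Gaussian and sub-exponential constants of order $\sqrt{\alpha / \mu}$. They
require a noise bound that is uniform in the parameter, which in regression
means restricting to a bounded set. The constants in the bounds of \cite{DMN21}
for linear stochastic approximation involve the stability margin of the mean
dynamics. Recent Gaussian approximations \cite{WWN26, LW26} concern a fixed
problem as $\alpha \to 0$. When individual steps may expand distances, which our
step-size condition excludes, the tails can be polynomial \cite{GSZ21}. We know
of no earlier exponential tail bound that is uniform over the weighting
distribution, and of no earlier identification of an extremal stationary law.

Our proofs lead to martingales whose quadratic variation is bounded along every
path. Stolyarov, Vasyunin, Zatitskiy, and Zlotnikov \cite{SVZZ19, SVZZ21} found
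the sharp exponential moment and tail bounds for this class. For $\theta = 1$,
the corresponding bounds in Theorem \ref{thm::main} follow from their work once
Lemma \ref{lem::mart} is available. For $\theta \neq 1$, the increments obey an
additional bound, which changes the extremal law. An inequality of Fan, Grama,
and Liu \cite{FGL15} applies in that case, but is not sharp. We derive tail
bounds from moment comparisons by the method of Pinelis \cite{Pin98} and Bentkus
\cite{Ben04}. The law \eqref{eq::Z} is well known in the study of congestion
control and of exponential functionals of Poisson processes \cite{DGR02, BBY04}.

\subsection{Notation}

We write $A\tran$ and $A^+$ for the transpose and Moore--Penrose inverse of a
matrix, $\norm{A}$ and $\norm{A}_F$ for its spectral and Frobenius norms, and
$\sigminp(A)$ for its smallest non-zero singular value. The relation $A \preceq
B$ means that $B - A$ is positive semi-definite. Vectors are bold,
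$\norm{\bfu}_2$ is the Euclidean norm, and $\bfe_i$ is the
$i$\textsuperscript{th} standard basis vector. We set $x_+ = \max\{x, 0\}$ and
$0^0 = 1$. Equality in distribution is written $\overset{d}{=}$.

The class $\calF$ consists of all differentiable $f : \R \to \R$ whose derivative
is non-decreasing and convex. It contains $x^2$, the exponentials $e^{\lambda
x}$ with $\lambda \geq 0$, and the functions $(x - t)_+^p$ with $t \in \R$ and $p
\geq 2$.

\section{Randomly Weighted Gradient Descent in the Linear Model}
\label{sec::setup}

Fix labels $\bfY \in \R^n$ and an $(n \times d)$-matrix $X$ with rows
$\bfX_i\tran$. Zero rows have no effect on the algorithm, so we assume that there
are none. A diagonal matrix $D$ defines the loss $L_D(\bfw) = \norm{D (\bfY - X
\bfw)}_2^2$. Given independent copies $D_1, D_2, \ldots$ of a random diagonal
matrix $D$ and a step-size $\alpha > 0$, the iterates studied in \cite{CM25} are
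\begin{align}
  \label{eq::gd}
  \wh_{k + 1} = \wh_k + \alpha \cdot X\tran D_k^2 \big(\bfY - X \wh_k\big).
\end{align}
For a positive definite diagonal matrix $M$, let $\wh(M) = (M^{1 / 2} X)^+ M^{1 /
2} \bfY$ be the weighted least squares estimator. It is orthogonal to $\ker(X)$
and solves the normal equations
\begin{align}
  \label{eq::normal}
  X\tran M \big(\bfY - X \wh(M)\big) = \bfzero.
\end{align}
We abbreviate $M_2 = \E[D^2]$, $\wh = \wh(M_2)$, $\bbX = X\tran X$, and $\whbbX =
X\tran M_2 X$. The data are fixed, so all probabilities refer to the weights.

\subsection{Normalizing the Step-Size and the Residual}

We work under the following conditions throughout.

\begin{assumption}
  \label{ass::main}
  \begin{enumerate}
    \item The curvature $\Lambda = \esssup \norm{D X}^2$ is finite, and $\theta =
      \alpha \Lambda$ satisfies $\theta < 2$.
    \item The matrix $M_2$ is non-singular.
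    \item The initial point $\wh_1$ is deterministic and orthogonal to
      $\ker(X)$.
  \end{enumerate}
\end{assumption}

Condition (a) is implied by Assumption 3.5 of \cite{CM25}. It forces $D$ to be
bounded, since $D_{ii}^2 \norm{\bfX_i}_2^2 \leq \Lambda$. To compare different
weightings, we need a unit of length for the error. Define
\begin{align}
  \label{eq::r}
  r^2 = \frac{1}{\Lambda} \cdot \esssup \Big(L_D(\wh) - \min_{\bfw}
  L_D(\bfw)\Big) \qquad \text{and} \qquad v = \frac{\theta}{2 - \theta}.
\end{align}
We call $r$ the \emph{residual radius}. It measures the largest weighted residual
at $\wh$, counting only the part that a change of $\bfw$ could remove. In
particular, $r \leq \Lambda^{- 1 / 2} \esssup \norm{D (\bfY - X \wh)}_2$.

For single-sample SGD, where $D = \bfe_i \bfe_i\tran$ with a random index $i$, we
have $r = \max_i \abs{Y_i - \bfX_i\tran \wh} / \max_i \norm{\bfX_i}_2$. For the
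Kaczmarz method, where $D = \bfe_i \bfe_i\tran / \norm{\bfX_i}_2$, the number
$\theta$ is the relaxation parameter and $r$ is the largest distance from $\wh$
to one of the hyperplanes.

\subsection{The Stationary Distribution as a Martingale Limit}

With $A_k = \alpha \cdot X\tran D_k^2 X$ and $\bfxi_k = \alpha \cdot X\tran D_k^2
(\bfY - X \wh)$, the recursion \eqref{eq::gd} becomes
\begin{align*}
  \wh_{k + 1} - \wh = \big(I - A_k\big) \big(\wh_k - \wh\big) + \bfxi_k.
\end{align*}
As usual for iterated random functions \cite{DF99, CM25}, we compose these maps
in reverse order. Set $P_0 = I$, $\bfz_0 = \bfzero$, and
\begin{align*}
  P_k = \big(I - A_1\big) \cdots \big(I - A_k\big), \qquad \bfdelta_k = P_{k - 1}
  \bfxi_k, \qquad \bfz_k = \bfdelta_1 + \cdots + \bfdelta_k.
\end{align*}
The matrix $A_k$ and the shift $\bfxi_k$ are built from the same weights. As a
result, a step can only add noise in a direction in which it also contracts. The
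next lemma turns this observation into a bound that holds along every path.

\begin{lemma}
  \label{lem::mart}
  Under Assumption \ref{ass::main}, the following hold.
  \begin{enumerate}
    \item We have $\E[\bfxi_k] = \bfzero$ and, almost surely, $0 \preceq A_k
      \preceq \theta I$ and $\bfxi_k \bfxi_k\tran \preceq \theta r^2 A_k$.
    \item The sequence $\bfz_k$ is a martingale. Almost surely, for all $\bfu
      \in \R^d$,
      \begin{align*}
        \abs[\big]{\bfu\tran \bfdelta_k} \leq \theta r \cdot \norm[\big]{P_{k -
        1}\tran \bfu}_2 \qquad \text{and} \qquad \bfdelta_k \bfdelta_k\tran
        \preceq v r^2 \cdot \big(P_{k - 1} P_{k - 1}\tran - P_k P_k\tran\big).
      \end{align*}
      In particular, $\sum_{k \geq 1} \bfdelta_k \bfdelta_k\tran \preceq v r^2
      I$.
    \item The martingale converges almost surely and in $L^2$ to a limit
      $\bfz_\infty$. The law of $\wh_\infty = \wh + \bfz_\infty$ is the unique
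      stationary distribution of \eqref{eq::gd} on $\ker(X)^\perp$. Moreover,
      $\wh_{k + 1} - \wh \overset{d}{=} P_k (\wh_1 - \wh) + \bfz_k$, where
      \begin{align*}
        \E\Big[\norm[\big]{P_k (\wh_1 - \wh)}_2^2\Big] \leq \exp\Big(- (2 -
        \theta) \alpha \sigminp(\whbbX) \cdot k\Big) \cdot \norm[\big]{\wh_1 -
        \wh}_2^2.
      \end{align*}
  \end{enumerate}
\end{lemma}

Taking expectations in (b) gives $\Cov(\wh_\infty) \preceq v r^2 I$, a bound of
the type found in \cite{JKK17}. If $r = 0$, the stationary distribution is a
point mass, so we assume $r > 0$ from now on.

\section{Tail Analysis for Generic Random Weightings}
\label{sec::generic}

We state the results of this section for the stationary error $\wh_\infty - \wh =
\bfz_\infty$. The proofs give the same bounds for each $\bfz_k$. By Lemma
\ref{lem::mart}(c), they therefore apply after finitely many steps, and the
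conditioning affects only the term that carries the initial error.

\subsection{Comparison with an Extremal Law}

The variable $Z_\theta$ in \eqref{eq::Z} has mean zero and variance $\theta^2 /
(1 - q^2) = v$. For $\theta \leq 1$, the law of $1 + Z_\theta$ is the equilibrium
of a process that grows at constant speed $\theta$ and is multiplied by $1 -
\theta$ at the arrival times of a unit-rate Poisson process. This is the
additive-increase, multiplicative-decrease rule by which TCP adjusts its window
size. For a unit vector $\bfu$, write
\begin{align*}
  T_{\bfu} = \frac{\bfu\tran (\wh_\infty - \wh)}{r}.
\end{align*}

\begin{theorem}
  \label{thm::main}
  Under Assumption \ref{ass::main}, the following hold for every unit vector
  $\bfu$.
  \begin{enumerate}
    \item For all $f \in \calF$, we have $\E[f(T_{\bfu})] \leq \E[f(Z_\theta)]$.
    \item For all $t \in \R$,
      \begin{align*}
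        \bbP\big(T_{\bfu} \geq t\big) \leq \frac{e^2}{2} \cdot \bbP\big(Z_\theta
        \geq t\big).
      \end{align*}
    \item For all $x > 0$, we have $\bbP\big(T_{\bfu} \geq \sqrt{2 v x} + \theta
      x\big) \leq e^{- x}$.
  \end{enumerate}
\end{theorem}

The right-hand sides depend on the data, the weights, and the step-size only
through $\theta$. Since $Z_1 = E_0 - 1$, part (b) gives the bound $e^{1 - t} / 2$
stated in the introduction. The constant $e^2 / 2$ cannot be replaced by a
smaller absolute constant. Indeed, for $X = (1, 1)\tran$, $\bfY = (1, - 1)\tran$,
and uniformly sampled SGD with $\theta = 1$, the stationary error is a random
sign and (b) is an equality at $t = 1$.

Applied to exponentials, part (a) reads
\begin{align}
  \label{eq::mgf}
  \log \E\big[e^{\lambda T_{\bfu}}\big] \leq \log \E\big[e^{\lambda
  Z_\theta}\big] = \sum_{p = 2}^\infty \frac{(\theta \lambda)^p}{p (1 - q^p)},
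  \qquad 0 \leq \lambda < 1 / \theta.
\end{align}
Combining Lemma \ref{lem::mart} with \cite{FGL15} would give the larger series
with $1 - q^2$ in place of each $1 - q^p$. That suffices for (c), but does not
identify the worst case. The exact comparison rests on the following one-step
inequality.

\begin{lemma}
  \label{lem::step}
  Let $f(x) = (x - t)_+^2$ for some $t \in \R$. If $s \geq 0$, $\abs{\Delta} \leq
  \theta s$, and $\tilde{s} = \sqrt{s^2 - \Delta^2 / v}$, then
  \begin{align*}
    \E\big[f(\Delta + \tilde{s} Z_\theta)\big] \leq \E\big[f(s Z_\theta)\big] +
    \Delta \cdot \E\big[f'(s Z_\theta)\big].
  \end{align*}
\end{lemma}

In the application, $\Delta$ is the next martingale increment and $v s^2$ is the
quadratic variation still available. Equality holds at $\Delta = 0$ and at
$\Delta = - \theta s$. An extremal weighting should thus combine very small steps
with occasional corrections of the largest permitted size, which is what we
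construct in Section \ref{sec::specific}.

\subsection{Concentration in Norm}

A union bound over directions in Theorem \ref{thm::main}(c) would produce a term
of order $\theta r d$. The matrix inequality in Lemma \ref{lem::mart}(b) avoids
this loss.

\begin{theorem}
  \label{thm::norm}
  Under Assumption \ref{ass::main}, let $B$ be a matrix with $d$ columns and $x >
  0$. With probability at least $1 - e^{- x}$,
  \begin{align*}
    \norm[\big]{B (\wh_\infty - \wh)}_2 \leq r \cdot \Big(\sqrt{v} \cdot
    \norm{B}_F + 6 \norm{B} \cdot \big(\sqrt{v x} + \theta x\big)\Big).
  \end{align*}
\end{theorem}

For $B = I$, the leading term is $r \sqrt{v d}$ and the deviation term is free of
the dimension. For $B = M_2^{1 / 2} X$, the squared left-hand side is the excess
weighted loss and $\norm{B}_F^2 = \Tr(\whbbX)$, so the dimension does not appear
at all. The leading term equals the root mean square of the left-hand side
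whenever $\Cov(\wh_\infty) = v r^2 I$, as in Theorem \ref{thm::triangle} below.

\subsection{Gaussian Tails and Sensitivity to Re-Weighting}

In the example from the introduction, the iterates drift towards the least
squares solution of the frequently sampled data points. Long excursions are
possible because this solution lies far from $\wh$. To show that this is the only
source of exponential tails, define
\begin{align*}
  \rho = \sup_{M} \norm[\big]{\wh(M) - \wh}_2,
\end{align*}
where $M$ ranges over the non-singular matrices in the closed convex hull of the
support of $D^2$. Let $\calK$ be the set of all weighted least squares estimators
$\wh(M)$, with $M$ any positive definite diagonal matrix. Then $\rho \leq
\diam(\calK)$, and $\calK$ depends only on the data. It is also bounded. If $X$
has rank $d$, then $\calK$ lies in the convex hull of the solutions of the
non-singular $(d \times d)$-subsystems of $X \bfw = \bfY$ \cite{BT90}, and the
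general case follows by choosing coordinates on $\ker(X)^\perp$.

\begin{theorem}
  \label{thm::gauss}
  Under Assumption \ref{ass::main}, we have $r \leq \rho$ and, for every $\bfu
  \in \R^d$,
  \begin{align*}
    \E\Big[\exp\big(\bfu\tran (\wh_\infty - \wh)\big)\Big] \leq
    \exp\left(\frac{v r (r + \rho)}{2} \cdot \norm{\bfu}_2^2\right).
  \end{align*}
  In particular, the stationary distribution of every weighting is sub-Gaussian
  with variance proxy $2 v \cdot \diam(\calK)^2$.
\end{theorem}

The iterates are not confined to the convex hull of $\calK$. For instance, the
Kaczmarz method for three lines that bound an obtuse triangle leaves that
triangle. The variance proxy in Theorem \ref{thm::gauss} exceeds the variance
bound $v r^2$ by the factor $1 + \rho / r$, which is large when the estimator
$\wh$ is sensitive to the choice of weights. For $\theta \leq 1$, Theorems
\ref{thm::main} and \ref{thm::gauss} bound the probability of a directional error
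of size $t$ with exponents of order
\begin{align*}
  \frac{t^2}{\theta r^2} \ \text{ for } t \leq r, \qquad \frac{t}{\theta r} \
  \text{ for } r \leq t \leq \rho, \qquad \frac{t^2}{\theta r \rho} \ \text{ for
  } t \geq \rho.
\end{align*}

\section{Extremality of Specific Random Weightings}
\label{sec::specific}

If $\bfY$ lies in the range of $X$, every weighting has $r = 0$. Otherwise, choose
an index $i$ at which the ordinary least squares residual $\bfY - X X^+ \bfY$ is
non-zero. For small $\eps > 0$, consider
\begin{align}
  \label{eq::worst}
  D^2 = \begin{cases}
    \bfe_i \bfe_i\tran / \norm{\bfX_i}_2^2 & \text{with probability } \eps / (1 +
    \eps),\\
    \eps^{3 / 2} \cdot I & \text{with probability } 1 / (1 + \eps).
  \end{cases}
\end{align}
The algorithm then takes tiny full-batch steps, interrupted by an occasional
large step on a single data point. Define
\begin{align*}
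  \widetilde{Z}_\theta = \theta \cdot \sum_{j = 0}^\infty (1 - \theta)^j \big(E_j
  - 1\big),
\end{align*}
which equals $Z_\theta$ for $\theta \leq 1$.

\begin{theorem}
  \label{thm::sharp}
  Suppose $\bfY$ does not lie in the range of $X$, and fix $\theta \in (0, 2)$.
  \begin{enumerate}
    \item For small $\eps$, the weighting \eqref{eq::worst} has $\Lambda = 1$ and
      $r > 0$. With $\alpha = \theta$ and a suitable sign in $\bfu = \pm \bfX_i /
      \norm{\bfX_i}_2$, the variable $T_{\bfu}$ converges in distribution to
      $\widetilde{Z}_\theta$ as $\eps \to 0$.
    \item If $\theta \leq 1$, then for all $f \in \calF$ and $t \in \R$,
      \begin{align*}
        \sup \E\big[f(T_{\bfu})\big] = \E\big[f(Z_\theta)\big] \qquad \text{and}
        \qquad 1 \leq \frac{\sup \bbP(T_{\bfu} \geq t)}{\bbP(Z_\theta \geq t)}
        \leq \frac{e^2}{2}.
      \end{align*}
      The suprema run over all unit vectors $\bfu$, and all weightings and
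      step-sizes that satisfy Assumption \ref{ass::main} with $\alpha \Lambda =
      \theta$ and $r > 0$.
  \end{enumerate}
\end{theorem}

This answers the question from the introduction. In particular, no assumption on
the data alone, short of interpolation, can improve Theorem \ref{thm::main}(a)
for $\theta \leq 1$. Conditioning on $E_1, E_2, \ldots$ shows that in this range
\begin{align*}
  \bbP\big(Z_\theta \geq t\big) \leq \frac{e^{- (1 + t) / \theta}}{\prod_{j \geq
  1} (1 - q^j)},
\end{align*}
and that the ratio of the two sides tends to one as $t \to \infty$. For $\theta >
1$, the laws of $Z_\theta$ and $\widetilde{Z}_\theta$ differ. Both still have
variance $v$ and upper tails of order $e^{- t / \theta}$, so Theorem
\ref{thm::main} gives the correct variance and exponential rate.

The weighting \eqref{eq::worst} uses non-binary weights, and its residual radius
varies with $\eps$. If the data may vary as well, the same law arises from plain
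SGD with $r = 1$. For $0 < \eps \leq 1 / 2$, take
\begin{align}
  \label{eq::triangle}
  X = \begin{bmatrix}
    \eps & \sqrt{1 - \eps^2}\\
    \eps & - \sqrt{1 - \eps^2}\\
    1 & 0
  \end{bmatrix}, \qquad \bfY = \begin{bmatrix}
    1\\ 1\\ - 1
  \end{bmatrix}, \qquad \big(p_1, p_2, p_3\big) = \frac{(1 / 2,\ 1 / 2,\
  \eps)}{1 + \eps},
\end{align}
and let $D = \bfe_i \bfe_i\tran$ with probability $p_i$. The rows have unit norm,
so this is also a Kaczmarz method.

\begin{theorem}
  \label{thm::triangle}
  Consider \eqref{eq::triangle} with $\alpha = \theta \in (0, 2)$.
  \begin{enumerate}
    \item We have $\wh = \bfzero$, $\Lambda = r = 1$, $\rho = 1 / \eps$, and
      $\Cov(\wh_\infty) = v I$.
    \item As $\eps \to 0$, the first coordinate $T_{\bfe_1}$ of $\wh_\infty$
      converges in distribution to $\widetilde{Z}_\theta$.
    \item If $\theta \leq 1$ and $\E[e^{\lambda T_{\bfe_1}}] \leq e^{\sigma^2
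      \lambda^2 / 2}$ for all $\lambda > 0$, then $\sigma^2 \geq v r (r + \rho) /
      10$.
  \end{enumerate}
\end{theorem}

By (c), the variance proxy in Theorem \ref{thm::gauss} is optimal up to an
absolute constant, for all $\theta \leq 1$ and all ratios $\rho / r \geq 2$. The
example also has $\sigminp(\whbbX) = \eps$. Bounds proportional to $1 /
\sigminp(\whbbX)$ thus diverge as $\eps \to 0$, while Theorem \ref{thm::main}(a)
becomes exact for $\theta \leq 1$.

\section{Discussion and Outlook}
\label{sec::disc}

Our bounds hold conditionally on the labels, so they may be combined with any
confidence statement for the weighted least squares estimator. They show that the
extra error caused by the random weights is governed by the step-size and the
residuals at $\wh$. Poor conditioning slows the approach to equilibrium, but it
cannot push the equilibrium beyond the bound given by $r Z_\theta$.

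Two gaps remain in the description of the worst case. For $1 < \theta < 2$, we
only show that the supremum of $\E[f(T_{\bfu})]$ lies between
$\E[f(\widetilde{Z}_\theta)]$ and $\E[f(Z_\theta)]$. For $\theta \leq 1$, the
worst tail probability is determined up to the factor $e^2 / 2$, and the example
of a random sign shows that it need not equal $\bbP(Z_\theta \geq t)$. Further,
the residual radius is a maximum, so a single outlier can make it large. It would
be useful to have a version of Theorem \ref{thm::main} that accounts for how
rarely the large residuals are sampled.

Finally, the inequalities in Lemma \ref{lem::mart}(b) hold for every sequence of
weights from the support of $D$, but the martingale property uses independence.
Weights chosen as a function of the current iterate, as proposed in \cite{CM25},
therefore need a different argument.

\appendix

\section{Proofs for Section \ref{sec::setup}}

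\subsection{Proof of Lemma \ref{lem::mart}}

(a) The normal equations \eqref{eq::normal} for $M_2$ give $\E[\bfxi_k] =
\bfzero$, and the definition of $\theta$ gives $0 \preceq A_k \preceq \theta I$.
Let $\Pi$ be the orthogonal projection onto the range of $D_k X$. Then
\begin{align*}
  \norm[\big]{\Pi D_k (\bfY - X \wh)}_2^2 = L_{D_k}(\wh) - \min_{\bfw}
  L_{D_k}(\bfw) \leq \Lambda r^2.
\end{align*}
For any $\bfu$, the Cauchy--Schwarz inequality now yields
\begin{align*}
  \big(\bfu\tran \bfxi_k\big)^2 = \alpha^2 \Big((D_k X \bfu)\tran \Pi D_k (\bfY -
  X \wh)\Big)^2 \leq \alpha^2 \norm{D_k X \bfu}_2^2 \cdot \Lambda r^2 = \theta
  r^2 \cdot \bfu\tran A_k \bfu.
\end{align*}

(b) The matrix $P_{k - 1}$ is a function of $D_1, \ldots, D_{k - 1}$ with norm at
most one. The vector $\bfxi_k$ is bounded, centered, and independent of these
matrices, so $\bfz_k$ is a martingale. Part (a) gives $\norm{\bfxi_k}_2 \leq
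\theta r$, which proves the first inequality. Since $A_k^2 \preceq \theta A_k$,
\begin{align}
  \label{eq::energy}
  P_{k - 1} P_{k - 1}\tran - P_k P_k\tran = P_{k - 1} \big(2 A_k - A_k^2\big)
  P_{k - 1}\tran \succeq (2 - \theta) \cdot P_{k - 1} A_k P_{k - 1}\tran.
\end{align}
By (a), we also have $\bfdelta_k \bfdelta_k\tran \preceq \theta r^2 P_{k - 1} A_k
P_{k - 1}\tran$. This proves the second inequality, and the sum over $k$
telescopes.

(c) By (b), $\E[\norm{\bfz_k}_2^2] \leq v r^2 d$, so the martingale converges
almost surely and in $L^2$. Unrolling the recursion and reversing the order of
$D_1, \ldots, D_k$ gives the identity in distribution. Each $I - A_k$ maps
$\ker(X)^\perp$ into itself, and for $\bfy$ in this subspace
\begin{align*}
  \E\Big[\norm[\big]{(I - A_k) \bfy}_2^2\Big] \leq \norm{\bfy}_2^2 - (2 - \theta)
  \alpha \cdot \bfy\tran \whbbX \bfy \leq \Big(1 - (2 - \theta) \alpha
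  \sigminp(\whbbX)\Big) \norm{\bfy}_2^2,
\end{align*}
because $\ker(\whbbX) = \ker(X)$. Applying this to the $k$ independent factors of
$P_k$ proves the stated decay. The chain thus converges in distribution to
$\wh_\infty$ from every starting point in $\ker(X)^\perp$, so there is no other
stationary distribution on this subspace. Stationarity follows from $\bfz_\infty
= \bfxi_1 + (I - A_1) \bfz_\infty'$, where $\bfz_\infty'$ is the copy of
$\bfz_\infty$ built from $D_2, D_3, \ldots$

\section{Proofs for Section \ref{sec::generic}}

\subsection{Proof of Theorem \ref{thm::main}}

We use Lemma \ref{lem::step}, which is proved in the next subsection. Write $Z =
Z_\theta$ and
\begin{align*}
  T_k = \bfu\tran \bfz_k / r, \qquad \Delta_k = T_k - T_{k - 1}, \qquad s_k =
  \norm[\big]{P_k\tran \bfu}_2.
\end{align*}
Then $T_0 = 0$ and $s_0 = 1$. Lemma \ref{lem::mart}(b) states that
$\abs{\Delta_k} \leq \theta s_{k - 1}$ and $s_k^2 \leq s_{k - 1}^2 - \Delta_k^2 /
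v$.

(a) First let $f(x) = (x - t)_+^2$ and set $V(x, s) = \E[f(x + s Z)]$. As a
function of $s \geq 0$, this is convex and, by Jensen's inequality, minimal at $s
= 0$. Hence it is non-decreasing in $s$. Lemma \ref{lem::step}, with $t - T_{k -
1}$ in place of $t$, gives
\begin{align*}
  V\big(T_k, s_k\big) \leq V\big(T_{k - 1}, s_{k - 1}\big) + \Delta_k \cdot
  \partial_x V\big(T_{k - 1}, s_{k - 1}\big).
\end{align*}
All terms are bounded and the last one has mean zero. Therefore,
\begin{align}
  \label{eq::finite}
  \E\big[f(T_k)\big] \leq \E\big[V(T_k, s_k)\big] \leq V(0, 1) =
  \E\big[f(Z)\big].
\end{align}

Now let $f \in \calF$ be arbitrary. For fixed $k$, both $T_k$ and $Z$ take values
in some interval $[- K, \infty)$. As $f'$ is non-decreasing and convex, there is
a non-negative measure $\pi$ on this interval such that $f(x) - \int (x - t)_+^2
\, \pi(\rmd t)$ is affine on it. Both variables are centered, so Tonelli's
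theorem gives $\E[f(T_k)] \leq \E[f(Z)]$. Since $T_{\bfu}$ is centered too, we
may subtract the tangent of $f$ at zero and assume $f \geq 0$. Fatou's lemma then
gives the claim as $k \to \infty$.

(b) We follow \cite{Pin98, Ben04}. Log-concave measures are closed under
convolution and weak limits, so the positive function $S(x) = \bbP(Z \geq x)$ is
log-concave. There is nothing to prove if $S(t) = 1$. Otherwise, a supporting
line of $\log S$ at $t$ has a negative slope $- \lambda$, and $S(x) \leq S(t)
e^{- \lambda (x - t)}$ for all $x$. With $t_0 = t - 2 / \lambda$, Markov's
inequality and (a) give
\begin{align*}
  \bbP\big(T_{\bfu} \geq t\big) \leq \frac{\lambda^2}{4} \E\big[(Z -
  t_0)_+^2\big] = \frac{\lambda^2}{4} \int_0^\infty 2 y S(t_0 + y) \, \rmd y \leq
  \frac{\lambda^2}{4} S(t) \int_0^\infty 2 y e^{2 - \lambda y} \, \rmd y =
  \frac{e^2}{2} S(t).
\end{align*}

(c) The identity in \eqref{eq::mgf} follows by summing $\log \E[e^{b (E_j - 1)}]
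= \sum_{p \geq 2} b^p / p$ over $b = \lambda \theta q^j$. Since $p (1 - q^p) \geq
2 (1 - q^2)$, the series in \eqref{eq::mgf} is at most $v \lambda^2 / (2 - 2
\theta \lambda)$. Chernoff's bound with $\lambda = \sqrt{2 x} / (\sqrt{v} +
\theta \sqrt{2 x})$ completes the proof.

\subsection{Proof of Lemma \ref{lem::step}}

We may assume $\Delta \neq 0$. Put $a = \abs{\Delta}$ and $Z = Z_\theta$. Since
$\theta^2 / v = 1 - q^2$, we have $q s \leq \tilde{s} < s$. We use the centered
infinitely divisible variables $U_m$ of Appendix \ref{sec::aux}. For $b > 0$, let
$m_b$ be the measure on $(0, \infty)$ with density $y e^{- y / b}$, and let $m_0
= 0$. The exponential law with mean $b$ has L\'evy density $e^{- y / b} / y$, so
\begin{align*}
  b \big(E_0 - 1\big) \overset{d}{=} U_{m_b} \qquad \text{and} \qquad s Z
  \overset{d}{=} U_{\nu_s}, \quad \text{where } \nu_s = \sum_{j = 0}^\infty
  m_{\theta s q^j}.
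\end{align*}
The measures $m_b$ increase with $b$, and $\nu_s$ has total mass $v s^2$.

\emph{The case $\Delta = a$.} The measure $\nu_s - \nu_{\tilde{s}}$ is
non-negative with mass $a^2$. Hence $s Z \overset{d}{=} \tilde{s} Z + U$, where
$U = U_{\nu_s - \nu_{\tilde{s}}}$ is independent of $Z$ and has variance $a^2$.
After conditioning on $Z$, it suffices to prove for every $c \in \R$ that
\begin{align}
  \label{eq::positive}
  (a - c)_+^2 \leq \E\big[(U - c)_+^2\big] + 2 a \cdot \E\big[(U - c)_+\big].
\end{align}
This is clear for $c \geq a$. For $c < a$, substitute $(U - c)_+^2 = (U - c)^2 -
(c - U)_+^2$ and $(U - c)_+ = U - c + (c - U)_+$. The right-hand side of
\eqref{eq::positive} becomes
\begin{align*}
  (a - c)^2 + 2 a \cdot \E\big[(c - U)_+\big] - \E\big[(c - U)_+^2\big],
\end{align*}
which is at least $(a - c)^2$ by Lemma \ref{lem::id}(b).

\emph{The case $\Delta = - a$.} Since $a \leq \theta s$, the measure $\nu_s -
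m_a$ is non-negative. Thus $s Z \overset{d}{=} U - a + a E_0$, where now $U =
U_{\nu_s - m_a}$ is independent of $E_0$. Integration by parts gives $\E[g(a E_0)
- a g'(a E_0)] = g(0)$ for every translate $g$ of $f$. Consequently,
\begin{align*}
  \E\big[f(s Z)\big] - a \cdot \E\big[f'(s Z)\big] = \E\big[f(U - a)\big].
\end{align*}
It remains to show that $\E[f(\tilde{s} Z - a)] \leq \E[f(U - a)]$. By Lemma
\ref{lem::id}(a), this follows from
\begin{align}
  \label{eq::tails}
  \nu_{\tilde{s}}\big((y, \infty)\big) \leq \nu_s\big((y, \infty)\big) -
  m_a\big((y, \infty)\big) \qquad \text{for all } y \geq 0.
\end{align}

Fix $y \geq 0$. We have $m_b((y, \infty)) = h(b^2)$, where $h(0) = 0$ and
$h(\beta) = (\beta + y \sqrt{\beta}) e^{- y / \sqrt{\beta}}$ for $\beta > 0$.
With $\zeta = y / \sqrt{\beta}$, differentiation gives
\begin{align*}
  h'(\beta) = \big(1 + \zeta + \zeta^2 / 2\big) e^{- \zeta}.
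\end{align*}
This expression decreases in $\zeta$, so $h$ is convex. The function $G(\beta) =
\sum_{j \geq 0} h(q^{2 j} \beta)$ is then convex as well, and it satisfies
$G(\beta) - G(q^2 \beta) = h(\beta)$. Take $\beta = \theta^2 s^2$ and $\kappa =
a^2 / \beta \in (0, 1]$, so that $\theta^2 \tilde{s}^2 = (1 - \kappa) \beta +
\kappa q^2 \beta$. Convexity of $G$, followed by convexity of $h$, yields
\begin{align*}
  G\big(\theta^2 \tilde{s}^2\big) \leq (1 - \kappa) G(\beta) + \kappa G\big(q^2
  \beta\big) = G(\beta) - \kappa h(\beta) \leq G(\beta) - h\big(a^2\big).
\end{align*}
This is \eqref{eq::tails}.

\subsection{Proof of Theorem \ref{thm::norm}}

We use a self-normalized potential of the kind employed for linear bandits
\cite{DHK08, ZGS21}. By scaling, assume $\norm{B} = 1$. Set $F = \norm{B}_F^2$,
$b = \theta / \sqrt{v}$, $\bfeta_k = B \bfdelta_k / (r \sqrt{v})$, and $\bfn_k =
\sum_{\ell \leq k} \bfeta_\ell$. Lemma \ref{lem::mart}(b) gives
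\begin{align*}
  \norm{\bfeta_k}_2 \leq b \leq 1, \qquad \sum_{k} \bfeta_k \bfeta_k\tran \preceq
  B B\tran \preceq I, \qquad \sum_k \norm{\bfeta_k}_2^2 \leq F.
\end{align*}
Let $\mu = 1 + \sqrt{F / (8 x)}$ and $V_k = \mu I + \sum_{\ell \leq k}
\bfeta_\ell \bfeta_\ell\tran$. Define
\begin{align*}
  Q_k = \bfn_k\tran V_k^{- 1} \bfn_k, \qquad g_k = \bfn_{k - 1}\tran V_{k - 1}^{-
  1} \bfeta_k, \qquad h_k = \bfeta_k\tran V_{k - 1}^{- 1} \bfeta_k.
\end{align*}
The $g_k$ are martingale differences, and $h_k \leq \norm{\bfeta_k}_2^2 / \mu
\leq 1 / \mu \leq 1$. The Sherman--Morrison formula and the inequality $(g + h)^2
\geq g^2 / 2 - h^2$ give
\begin{align*}
  Q_k - Q_{k - 1} = 2 g_k + h_k - \frac{(g_k + h_k)^2}{1 + h_k} \leq 2 g_k -
  \frac{g_k^2}{4} + h_k + \frac{h_k^2}{2}.
\end{align*}
Summing, we obtain
\begin{align}
  \label{eq::Q}
  Q_k \leq y_0 + \sum_{\ell = 1}^k \Big(2 g_\ell - \frac{g_\ell^2}{4}\Big),
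  \qquad y_0 = \frac{F}{\mu} \Big(1 + \frac{1}{2 \mu}\Big).
\end{align}

Define $y$ and $\lambda$ by $\sqrt{y} = \sqrt{y_0 + 16 x} + 4 b x / \sqrt{\mu}$
and $1 / \lambda = 16 + 4 b \sqrt{y / \mu}$. Multiplying the first equation by
$\sqrt{y}$ shows that $y - y_0 \geq x / \lambda$. Let $\tau$ be the first index
with $Q_\tau > y$. For $k \leq \tau$, we have $\abs{g_k} \leq \sqrt{Q_{k - 1}
h_k} \leq b \sqrt{y / \mu}$ and thus $\abs{2 \lambda g_k} \leq 1 / 2$. Since
$\log(1 + w) \geq w - w^2$ for $w \geq - 1 / 2$ and $\lambda \leq 1 / 16$,
\begin{align*}
  1 + 2 \lambda g_k \geq \exp\Big(\lambda \big(2 g_k - g_k^2 / 4\big)\Big) \qquad
  \text{for } k \leq \tau.
\end{align*}
The product $\prod_{\ell \leq \min\{k, \tau\}} (1 + 2 \lambda g_\ell)$ is a
non-negative martingale with mean one. By \eqref{eq::Q}, it is at least
$e^{\lambda (y - y_0)} \geq e^x$ on the event $\{\tau \leq k\}$. Hence $\bbP(\tau
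< \infty) \leq e^{- x}$.

If $\tau = \infty$, then $V_k \preceq (\mu + 1) I$ implies $\norm{\bfn_k}_2^2
\leq (\mu + 1) y$ for all $k$. Our choice of $\mu$ gives
\begin{align*}
  (\mu + 1) (y_0 + 16 x) \leq F + \frac{2 F}{\mu} + 16 (\mu + 1) x \leq F + 8
  \sqrt{2 x F} + 32 x = \big(\sqrt{F} + 4 \sqrt{2 x}\big)^2.
\end{align*}
As $(\mu + 1) / \mu \leq 2$, it follows that $\norm{\bfn_k}_2 \leq \sqrt{F} + 4
\sqrt{2} (\sqrt{x} + b x)$ for all $k$. Multiply by $r \sqrt{v}$, use $4 \sqrt{2}
< 6$, and let $k \to \infty$.

\subsection{Proof of Theorem \ref{thm::gauss}}

To see that $r \leq \rho$, fix $W$ in the support of $D^2$. The estimators
$\wh((1 - \eps) W + \eps M_2)$ lie within distance $\rho$ of $\wh$, so they have
an accumulation point $\bfw$ as $\eps \to 0$. By \eqref{eq::normal}, it satisfies
$X\tran W (\bfY - X \bfw) = \bfzero$ and hence minimizes $L_D$ when $D^2 = W$.
For this outcome, $L_D(\wh) - \min L_D = \norm{D X (\wh - \bfw)}_2^2 \leq \Lambda
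\rho^2$.

Put $\kappa = \theta r (r + \rho) / 2$ and write $(A, \bfxi) = (A_1, \bfxi_1)$.
The main step is the inequality
\begin{align}
  \label{eq::onestep}
  \E\Big[\exp\big(\bfu\tran \bfxi - \kappa \cdot \bfu\tran A \bfu\big)\Big] \leq
  1 \qquad \text{for all } \bfu \in \R^d.
\end{align}
Its proof uses that an exponential tilt of the weighting distribution is another
weighting distribution, with its own least squares estimator. Let $G$ be the
bounded exponent in \eqref{eq::onestep}. Set $\psi = e^G / \E[e^G]$ and
$\widetilde{\E}[\,\cdot\,] = \E[\psi \,\cdot\,]$. The matrix $M =
\widetilde{\E}[D_1^2]$ is non-singular and lies in the closed convex hull of the
support of $D^2$, so $\bfy = \wh(M) - \wh$ has norm at most $\rho$. With $H =
\widetilde{\E}[A]$, the normal equations for $M$ read $\widetilde{\E}[\bfxi] = H
\bfy$. Writing $\gamma = \bfy\tran H \bfy$ and completing the square, we find
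\begin{align}
  \label{eq::gibbs}
  \log \E\big[e^G\big] = \bfu\tran H \bfy - \kappa \cdot \bfu\tran H \bfu -
  \widetilde{\E}[\log \psi] \leq \frac{\gamma}{4 \kappa} - \widetilde{\E}[\log
  \psi].
\end{align}

Let $S = \bfy\tran \bfxi / (2 \kappa)$. Lemma \ref{lem::mart}(a) gives
\begin{align*}
  \E[S] = 0, \qquad \abs{S} \leq \frac{\rho}{r + \rho}, \qquad \widetilde{\E}[S]
  = \frac{\gamma}{2 \kappa}, \qquad \widetilde{\E}\big[S^2\big] \leq \frac{\theta
  r^2 \gamma}{4 \kappa^2}.
\end{align*}
By Jensen's inequality, $\widetilde{\E}[\log((1 + S) / \psi)] \leq \log \E[1 + S]
= 0$. Moreover,
\begin{align*}
  S - \log(1 + S) = \int_0^S \frac{w}{1 + w} \, \rmd w \leq \frac{r + \rho}{2 r}
  \cdot S^2.
\end{align*}
Combining these facts yields
\begin{align*}
  \widetilde{\E}[\log \psi] \geq \widetilde{\E}\big[\log(1 + S)\big] \geq
  \frac{\gamma}{2 \kappa} - \frac{\theta r (r + \rho) \gamma}{8 \kappa^2} =
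  \frac{\gamma}{4 \kappa},
\end{align*}
and \eqref{eq::onestep} follows from \eqref{eq::gibbs}.

Now fix $\bfu$ and let $\bfu_k = P_k\tran \bfu$. By \eqref{eq::onestep}, the
sequence
\begin{align*}
  \exp\Big(\bfu\tran \bfz_k - \kappa \sum_{\ell = 1}^k \bfu_{\ell - 1}\tran
  A_\ell \bfu_{\ell - 1}\Big)
\end{align*}
is a supermartingale started at one. By \eqref{eq::energy}, the sum is at most
$\norm{\bfu}_2^2 / (2 - \theta)$. Hence $\E[\exp(\bfu\tran \bfz_k)] \leq
\exp(\kappa \norm{\bfu}_2^2 / (2 - \theta))$, and Fatou's lemma finishes the
proof.

\section{Proofs for Section \ref{sec::specific}}

Both limits follow from the same lemma.

\begin{lemma}
  \label{lem::limit}
  Fix $\theta \in (0, 2)$. Let $(T_\eps, R_\eps)$ be real random variables such
  that, as $\eps \to 0$,
  \begin{align*}
    \E\big[T_\eps^2\big] = O(1), \qquad \E\Big[\abs[\big]{\E[R_\eps \mid T_\eps]
    - \theta \eps}\Big] = o(\eps), \qquad \E\big[R_\eps^2\big] = o(\eps).
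  \end{align*}
  Suppose the law of $T_\eps$ is the mixture of the laws of $(1 - \theta) T_\eps
  - \theta$ and $T_\eps + R_\eps$ with weights $\eps / (1 + \eps)$ and $1 / (1 +
  \eps)$. Then $T_\eps$ converges in distribution to $\widetilde{Z}_\theta$.
\end{lemma}

\begin{proof}
  Let $\varphi_\eps$ be the characteristic function of $T_\eps$ and fix $\tau \in
  \R$. Taylor's formula shows that $\E[e^{i \tau (T_\eps + R_\eps)}] = (1 + i
  \tau \theta \eps) \varphi_\eps(\tau) + o(\eps)$. Inserting this into the
  mixture identity and dividing by $\eps$ gives
  \begin{align*}
    \varphi_\eps(\tau) = \frac{e^{- i \theta \tau}}{1 - i \theta \tau} \cdot
    \varphi_\eps\big((1 - \theta) \tau\big) + o(1).
  \end{align*}
  The laws of $T_\eps$ are tight, and the characteristic function $\varphi$ of
  any limit point satisfies this equation without the error term. The fraction is
  the characteristic function of $\theta (E_0 - 1)$. Iterating and using
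  $\varphi((1 - \theta)^j \tau) \to 1$ identifies $\varphi$ as the characteristic
  function of $\widetilde{Z}_\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm::sharp}}

(a) We have $\Lambda = 1$ as soon as $\eps^{3 / 2} \norm{\bbX} \leq 1$. The
residual $c = Y_i - \bfX_i\tran \wh$ is non-zero. Otherwise, \eqref{eq::normal}
would reduce to $X\tran (\bfY - X \wh) = \bfzero$, so $\wh$ would be an ordinary
least squares solution with vanishing $i$\textsuperscript{th} residual, contrary
to the choice of $i$. Set
\begin{align*}
  r_0 = \abs{c} / \norm{\bfX_i}_2, \qquad \bfu = - \mathrm{sign}(c) \cdot \bfX_i
  / \norm{\bfX_i}_2.
\end{align*}
For the first outcome in \eqref{eq::worst}, we have $A_k = \theta \bfu
\bfu\tran$, $\bfxi_k = - \theta r_0 \bfu$, and $L_D(\wh) - \min L_D = r_0^2$. For
the second outcome, $A_k = \theta \eps^{3 / 2} \bbX$, and $\E[\bfxi_k] = \bfzero$
forces $\bfxi_k = \theta \eps r_0 \bfu$. In that case,
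\begin{align*}
  L_D(\wh) - \min L_D = \big(\eps r_0 \bfu\big)\tran \big(\eps^{3 / 2}
  \bbX\big)^+ \big(\eps r_0 \bfu\big) = \eps^{1 / 2} r_0^2 \cdot \bfu\tran \bbX^+
  \bfu.
\end{align*}
This is below $r_0^2$ for small $\eps$, so $r = r_0$.

Perform one step from the stationary distribution. The first outcome maps
$T_{\bfu}$ to $(1 - \theta) T_{\bfu} - \theta$, while the second adds
\begin{align*}
  R_\eps = \theta \eps - \theta \eps^{3 / 2} \cdot \bfu\tran \bbX \bfz_\infty /
  r.
\end{align*}
Since $\E[\norm{\bfz_\infty / r}_2^2] \leq v d$, the second term has $L^2$-norm
$O(\eps^{3 / 2})$. Also $\E[T_{\bfu}^2] \leq v$, so Lemma \ref{lem::limit}
applies.

(b) The upper bounds are given by Theorem \ref{thm::main}. For the lower bounds,
use the weightings from (a) and recall that $\widetilde{Z}_\theta = Z_\theta$.
All variables are centered, so we may again assume $f \geq 0$. Convergence in
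distribution then gives $\liminf_{\eps \to 0} \E[f(T_{\bfu})] \geq
\E[f(Z_\theta)]$. As $Z_\theta$ has no atoms, it also gives $\bbP(T_{\bfu} \geq
t) \to \bbP(Z_\theta \geq t)$.

\subsection{Proof of Theorem \ref{thm::triangle}}

(a) The matrix $X$ has rank two and $\sum_i p_i Y_i \bfX_i = \bfzero$, so $\wh =
\bfzero$. All rows have unit norm and all residuals equal $\pm 1$, whence
$\Lambda = r = 1$. The three $(2 \times 2)$-subsystems have the solutions
\begin{align*}
  \big(1 / \eps,\ 0\big) \qquad \text{and} \qquad \Big(- 1,\ \pm \sqrt{(1 + \eps)
  / (1 - \eps)}\Big).
\end{align*}
The last two have norm at most $2 \leq 1 / \eps$, so $\rho \leq 1 / \eps$ by
\cite{BT90}. Letting the weight of the third data point tend to zero gives
equality. Finally, $A_k^2 = \theta A_k$ and $\bfxi_k \bfxi_k\tran = \theta A_k$,
so the matrix inequality in Lemma \ref{lem::mart}(b) is an equality. As
$\ker(X)$ is trivial, $P_k \to 0$ in $L^2$, and summing over $k$ gives
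$\Cov(\wh_\infty) = v I$.

(b) Write $\wh_\infty = (T, T')$. Sampling the third data point maps $T$ to $(1 -
\theta) T - \theta$. Sampling one of the first two adds
\begin{align}
  \label{eq::drift}
  R_\eps = \theta \eps \cdot \Big(1 - \eps T \mp \sqrt{1 - \eps^2} \cdot T'\Big),
\end{align}
where the sign is uniform and independent of $(T, T')$. Thus $\E[R_\eps \mid T] =
\theta \eps - \theta \eps^2 T$ and, by (a), $\E[R_\eps^2] = O(\eps^2)$. Lemma
\ref{lem::limit} applies.

(c) Run the stationary chain for $N = \lceil 1 / (\theta \eps^2) \rceil$ steps.
Since $\theta \eps^2 \leq 1 / 4$, we have $N \leq 5 / (4 \theta \eps^2)$. The
event that the third data point is never sampled has probability $(1 + \eps)^{-
N} \geq e^{- N \eps}$ and is independent of the centered starting point. By
\eqref{eq::drift}, the conditional mean of the first coordinate after $N$ steps,
given this event, is
\begin{align*}
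  \bar{T} = \frac{1 - (1 - \theta \eps^2)^N}{\eps} \geq \frac{1 - e^{- 1}}{\eps}.
\end{align*}
Stationarity and the conditional Jensen inequality give $e^{\sigma^2 \lambda^2 /
2} \geq \E[e^{\lambda T}] \geq e^{\lambda \bar{T} - N \eps}$. Taking $\lambda =
\bar{T} / \sigma^2$, we obtain
\begin{align*}
  \sigma^2 \geq \frac{\bar{T}^2}{2 N \eps} \geq \frac{2 (1 - e^{- 1})^2}{5} \cdot
  \frac{\theta}{\eps} \geq \frac{3}{20} \cdot \frac{\theta}{\eps}.
\end{align*}
The claim follows from $v \leq \theta$ and $r (r + \rho) = 1 + 1 / \eps \leq 3 /
(2 \eps)$.

\section{Auxiliary Results}
\label{sec::aux}

Let $m$ be a finite measure on $(0, \infty)$ with finite moments of all positive
orders. We write $U_m$ for an infinitely divisible random variable with
\begin{align}
  \label{eq::lk}
  \E\big[e^{i \tau U_m}\big] = \exp\left(\int \frac{e^{i \tau y} - 1 - i \tau
  y}{y^2} \, m(\rmd y)\right).
\end{align}
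It has moments of all orders, mean zero, and variance equal to the mass of $m$.
Adding independent variables of this form corresponds to adding their measures.
Part (a) of the next lemma is a comparison of generators, a standard technique
\cite{BR07}.

\begin{lemma}
  \label{lem::id}
  Let $m$ and $m'$ be measures as above.
  \begin{enumerate}
    \item If $m((y, \infty)) \leq m'((y, \infty))$ for all $y \geq 0$, then
      $\E[(U_m - c)_+^2] \leq \E[(U_{m'} - c)_+^2]$ for all $c \in \R$.
    \item If $m$ has mass $a^2$ with $a > 0$, then $\E[(c - U_m)_+^2] \leq 2 a
      \cdot \E[(c - U_m)_+]$ for all $c \leq a$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Let $g$ be the convolution of $(x - c)_+^2$ with a smooth symmetric
  probability density supported on $[- \eta, \eta]$. Then $g$ differs from $(x -
  c)_+^2$ by at most $\eta^2$, so it suffices to prove the claim for $g$. The
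  function $g''$ is smooth, bounded, non-negative, and non-decreasing. Hence
  \begin{align*}
    K(x, y) = \frac{g(x + y) - g(x) - y g'(x)}{y^2} = \int_0^1 (1 - w) g''(x + w
    y) \, \rmd w
  \end{align*}
  is bounded, continuous, non-negative, and non-decreasing in $y$. The assumption
  on the tails thus implies $\int K(x, y) \, (m' - m)(\rmd y) \geq 0$ for every
  $x$.

  Let $U(\cdot)$ and $U'(\cdot)$ be independent L\'evy processes whose laws at
  time one are those of $U_m$ and $U_{m'}$. Their generators map $g$ to $\int
  K(\cdot, y) \, m(\rmd y)$ and $\int K(\cdot, y) \, m'(\rmd y)$. Dynkin's
  formula applies because $g''$ is bounded and the processes are square
  integrable. With $W_\lambda = U(1 - \lambda) + U'(\lambda)$, it gives
  \begin{align*}
    \frac{\rmd}{\rmd \lambda} \E\big[g(W_\lambda)\big] = \E\left[\int
    K(W_\lambda, y) \, (m' - m)(\rmd y)\right] \geq 0.
  \end{align*}
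  Integrating over $\lambda \in [0, 1]$ proves the claim.

  (b) Write $U = U_m$. Differentiating \eqref{eq::lk} shows that
  \begin{align*}
    \E\big[U g(U)\big] = \int \E\left[\frac{g(U + y) - g(U)}{y}\right] m(\rmd y)
  \end{align*}
  for $g(x) = e^{i \tau x}$. The identity extends to smooth compactly supported
  $g$ by Fourier inversion. By dominated convergence, it then holds for every
  continuously differentiable $g$ with polynomially bounded derivative. If $g$ is
  convex, the right-hand side is at least $a^2 \E[g'(U)]$.

  Apply this to $g(x) = (c - x)_+^2$ and write $\mu_j = \E[(c - U)_+^j]$. The
  result is $c \mu_2 - \mu_3 \geq - 2 a^2 \mu_1$. With the Cauchy--Schwarz
  inequality and $c \leq a$, we obtain
  \begin{align*}
    \mu_2^2 \leq \mu_1 \mu_3 \leq a \mu_1 \mu_2 + 2 a^2 \mu_1^2.
  \end{align*}
  This says that $(\mu_2 - 2 a \mu_1) (\mu_2 + a \mu_1) \leq 0$, and so $\mu_2
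  \leq 2 a \mu_1$.
\end{proof}

\end{document}
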